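# Optimal Worst-Case Pricing with Network Effects and Confidential Offers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a seller of one product with linear, nonnegative network effects who maximizes revenue in the worst equilibrium. Customers have private values, and the seller may commit to any finite, correlated scheme of confidential nonnegative price offers. We assume that the network is undirected, or can be made so by rescaling, and that demand satisfies a median condition and a concavity condition. Logit demand with nonnegative mean values qualifies. We prove that the optimal worst-case revenue is the value of an explicit convex program and is at least half of the best-case revenue. It is approached by one list price per customer segment together with rare free offers. For such logit demand on undirected networks, we give a fully polynomial approximation scheme, and show that the problem with list prices alone has no polynomial approximation scheme unless P = NP. In the one-segment logit model with network strength $\alpha$, confidential offers raise the optimal worst-case revenue from about $\log\alpha$ to about $\alpha/2$.

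Keywords: Pricing, Choice Model, Network Effect, Equilibrium Selection, Information Design

## 1 Introduction

When a product has network effects, a price need not determine sales. Customers who expect few others to buy may stay away and prove themselves right. Du, Cooper and Wang [7] measured the cost of this problem in a logit model with expected utility $y-p+\alpha q$, where $p$ is the price and $q$ is the sales level. As $\alpha$ grows, a seller who can count on the best equilibrium earns about $\alpha$. A seller who must guard against the worst one earns only about $\log\alpha$.

The seller in [7] posts one price to one market segment. Many sellers serve several segments linked by a network, and can send a customer an offer that other customers do not see. This raises three questions. (i) Over all ways of making such offers, how much revenue can be guaranteed in every equilibrium? (ii) What do nearly optimal offers look like? (iii) Can they be computed?

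We answer these questions for linear, nonnegative network effects that are symmetric up to rescaling. Prices are nonnegative, and the seller commits to the rule that generates the offers. We assume that a median customer accepts the product for free, and that revenue without network effects is concave in the *square* of sales. The logit model of [7] has these properties, as do smooth nonnegative value distributions with increasing hazard rate.

Our main result is that the optimal guarantee is the value of a convex program, however strong the network effects are. The guarantee is at least half of the best-case revenue, and the constant $1/2$ is tight. A simple scheme approaches it. Each customer receives a noisy serial number. The lowest numbers get the product free, and everyone else is quoted the list price of their segment. With logit demand, every nearly optimal scheme must concentrate on the same list prices.

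For logit demand on undirected networks, we compute a $(1-\varepsilon)$-optimal scheme in time polynomial in $1/\varepsilon$ and the number of segments. In contrast, the direct extension of the problem in [7], with list prices only, is NP-hard to approximate within some constant factor. In the one-segment model of [7] we find a closed form. For large $\alpha$, the optimal list price is exactly $y+\alpha/2$.

The main step is an upper bound that covers all schemes at once. We summarize an equilibrium by the *root mean square* of the purchase probabilities in each segment, and compare it with proportional reductions of itself. This turns a problem over information structures of unbounded size into one with two variables per segment.

We end this section with a review of related work. Best-case logit pricing with network effects is studied in [6, 16], and pricing on a network with a unique equilibrium in [3]. Chen et al. [5] consider the worst equilibrium on a network with uniformly distributed values. They compute the optimal common price, approximate optimal prices for a fixed number of groups, and prove NP-hardness when the seller also chooses the groups. Prices that depend on participation [1, 20] and sequential selling [11] are other remedies for coordination failure. We use neither.

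The closest work concerns contracts that guard against bad equilibria. Segal [19] and Winter [21] show that public contracts must discriminate among agents. Halac, Lipnowski and Rappoport [9] show that confidential contracts remove the need to discriminate among identical agents. Morris, Oyama and Takahashi [14, 15] characterize what information design can implement in binary-action supermodular games, and use potential functions to design transfers. The constraints of our program are continuous analogs of their coalition constraints. In those papers the agents have no private values, so there is no demand curve and no choice of how many types to serve. Private values are present in [10], where buyers know the distribution of personalized prices and the optimal policy disperses prices. To our knowledge, the problem with both private values and correlated confidential offers has not been solved before, even for one segment.

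Some of our tools are known. Selection of a potential maximizer by noisy signals comes from global games [4, 8]; see [18] for pricing with exogenous noise. Our analysis of serial numbers adapts the shift argument for spatially coupled recursions in [22]. Squaring the variables is a familiar device in quadratic programming [13].

## 2 The Model

There are $n$ segments of customers, with masses $m_i>0$. Let $q_j$ be the fraction of segment $j$ that buys. A customer in segment $i$ who buys at price $p$ receives
$$v-p+\sum_j a_{ij}q_j ,$$
where $A=(a_{ij})$ is a nonnegative matrix. Not buying yields zero.

The value $v$ is private, has finite mean, and is independent of everything else. The function $D_i(t)=\Pr(v>t)$ is continuous, and is strictly decreasing where it lies in $(0,1)$. Its inverse $P_i$ is continuous and decreasing on $(0,1)$, and
$$D_i(t)>x\iff P_i(x)>t\qquad(0<x<1). \tag{1}$$
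Define $r_i(x)=xP_i(x)$ and $U_i(x)=\int_0^xP_i(t)\,dt$. The function $U_i$ is continuous on $[0,1]$. We extend $r_i$ by its limits, so $r_i(0)=0$ and $r_i(1)$ may be $-\infty$.

By *logit demand* we always mean $D_i(t)=\sigma(y_i-t)$ with $y_i\ge0$, where $\sigma(t)=e^t/(1+e^t)$. The following assumptions hold throughout.

**Assumption A.** For each $i$, $D_i(0)\ge1/2$, and $u\mapsto r_i(\sqrt u)$ is concave on $(0,1)$.

**Assumption B.** There are $\mu_i>0$ such that $b_{ij}:=\mu_ia_{ij}$ satisfies $b_{ij}=b_{ji}$ for all $i,j$.

We scale $\mu$ so that $\min_i\mu_i/m_i=1$, and write $\Gamma=\max_i\mu_i/m_i$, $B=(b_{ij})$ and $\beta=\sum_{i,j}b_{ij}$. The network is *undirected* if we may take $\mu=m$, so that $\Gamma=1$. Assumption B also covers segments with different sensitivities to total sales ($a_{ij}=\alpha_im_j$ with $\alpha_i>0$), and two-sided markets with $a_{12},a_{21}>0$. The model of [7] has $n=1$, $m_1=1$, $a_{11}=\alpha$ and logit demand.

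An *offer scheme* consists of:

- a random state $\omega$ with finitely many values;
- for each segment $i$, finitely many messages $s$, each carrying a price $p_i(s)\ge0$;
- the fraction $g_i(s\mid\omega)$ of segment $i$ that receives message $s$ in state $\omega$.

The seller commits to the scheme, and the scheme is common knowledge. A customer observes only her own value and her own message. A scheme with one state is *public*. A public scheme with one message per segment is a vector of *list prices*.

Let $s_i$ be the message of a random customer in segment $i$, and discard messages of probability zero. Let $x_i(s)$ be the fraction of recipients of $s$ who buy. We regard $x_i=x_i(s_i)$ and $p_i=p_i(s_i)$ as random variables. Sales in state $\omega$ are $q_i=E[x_i\mid\omega]$. An *equilibrium* is a solution of $x=T(x)$, where
$$T(x)_i(s)=D_i\Big(p_i(s)-\sum_ja_{ij}E[q_j\mid s_i=s]\Big). \tag{2}$$
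If $a_{ii}=0$, segment $i$ can also be read as a single buyer, and (2) is then her Bayes–Nash condition.

The best-case and worst-case problems are
$$\overline\pi=\sup_{\text{schemes}}\ \max_{x=T(x)}\ \sum_im_iE[p_ix_i], \tag{BC}$$
$$\underline\pi=\sup_{\text{schemes}}\ \min_{x=T(x)}\ \sum_im_iE[p_ix_i]. \tag{WC}$$

## 3 Preliminary Analysis

We first check Assumption A. All proofs appear in Section 5.

**Lemma 3.1.** *Assumption A holds for logit demand, and in that case $r_i(\sqrt u)-\sqrt u$ is also concave. Assumption A also holds if $v\ge0$ has a nondecreasing hazard rate and a density that is positive and continuously differentiable in the interior of its support.*

For a given scheme, define the potential
$$\Psi(x)=\sum_i\mu_iE[U_i(x_i)-p_ix_i]+\frac12\sum_{i,j}b_{ij}E[q_iq_j].$$

**Lemma 3.2.** *Every scheme has a least equilibrium $x$, and it has the lowest revenue among all equilibria. If $T(x')\le x'$, then $x\le x'$. If $0\le x'\le x$, then $\Psi(x')\le\Psi(x)$.*

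For $z,\theta\in[0,1]^n$, let $\theta z$ denote the coordinatewise product, and set
$$V(z)=\sum_i\mu_iU_i(z_i)+\tfrac12z^\top Bz,\qquad G_\theta(z)=V(z)-V(\theta z).$$
Consider the problem
$$\pi^*=\max_{R\ge0,\ z\in[0,1]^n}\Big\{\sum_im_iR_i\ :\ \sum_i\mu_i(1-\theta_i)R_i\le G_\theta(z)\ \text{ for all }\theta\in[0,1]^n\Big\}. \tag{P0}$$

**Proposition 3.3.** *Each $G_\theta$, and in particular $V=G_0$, is a concave function of $u=(z_1^2,\dots,z_n^2)$. Hence (P0) is a convex program in $(R,u)$. Its feasible set is nonempty and compact.*

Feasibility forces $R_i=0$ when $z_i=0$. We may therefore write $R_i=p_iz_i$, taking $p_i=0$ if $z_i=0$. The constraints become
$$\sum_i\mu_ip_i(z_i-q_i)\le V(z)-V(q)\qquad\text{for all }0\le q\le z. \tag{3}$$
Thus (P0) allows lower equilibria to exist at the prices $p$. It only requires that no lower sales vector has a higher potential than $z$.

## 4 Main Results

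For an integer $k\ge3$, the *serial-number scheme* with given list prices works as follows. The state $\omega$ is uniform on $\{1,\dots,k^3\}$. In each segment, messages are spread uniformly over $\{\omega,\dots,\omega+k-1\}$. A customer with message $s\le k^2$ is offered the product free. Every other customer is offered the list price of her segment. The probability of a free offer is at most $1/k$.

**Theorem 4.1.** *Suppose Assumptions A and B hold.*

1. *We have $\underline\pi=\pi^*$.*
2. *Let $(R,z)$ solve (P0), with $R_i=p_iz_i$. The serial-number scheme with list prices $(1-k^{-1/2})p_i$ earns at least $(1-27\Gamma/\sqrt k)\,\pi^*$ in every equilibrium.*
3. *We have $\underline\pi\ge\overline\pi/2$.*

A customer whose number lies just above the free range believes that many others received free offers, which makes her more willing to buy. The same reasoning then passes to higher numbers. Condition (3) is what keeps it from stalling. On an undirected network, the value of $k$ needed for a given accuracy depends on neither the size of the network nor the strength of its effects.

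The next result shows that nearly optimal schemes have almost no price dispersion within a segment.

**Theorem 4.2.** *Suppose demand is logit and Assumption B holds. Then (P0) has a unique solution $(R^*,z^*)$. It satisfies $z^*\in(0,1)^n$ and $R_i^*=p_i^*z_i^*$, where $p_i^*=P_i(z_i^*)+(Az^*)_i$. Along any sequence of schemes whose worst-case revenues tend to $\underline\pi$, the price offered in segment $i$ tends to $p_i^*$ in probability. In the least equilibria, $x_i$ tends to $z_i^*$ in mean square.*

We now specialize to the model of [7] with $\alpha>4$, the range in which a posted price can have several equilibria. Let
$$\varphi(q)=y+\alpha q-\log q+\log(1-q),\qquad \widetilde\pi(q)=q\varphi(q).$$
We use the following facts from [7, Lemmas 3.1 and 5.1, Theorem 4.2].

- The function $\varphi$ increases on $[q^L,q^H]$ and decreases elsewhere, where $q^L,q^H=\frac12\mp\sqrt{\frac14-\frac1\alpha}$.
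- The function $\widetilde\pi$ is strictly unimodal, with maximizer $\widetilde q>q^H$.
- For fixed $y$ and $\alpha\to\infty$, we have $\widetilde\pi(\widetilde q)\sim\alpha$, while the optimal worst-case revenue from one posted price is asymptotic to $\log\alpha$.

Let $q^X$ be the unique point of $(q^H,1)$ with $\varphi(q^X)=y+\alpha/2$.

**Theorem 4.3.** *Consider the one-segment logit model with $y\ge0$ and $\alpha>4$.*

1. *We have $z^*=\max\{\widetilde q,q^X\}$, $\ p^*=\min\{\varphi(\widetilde q),\,y+\alpha/2\}$, and $\underline\pi=p^*z^*$.*
2. *For fixed $y$ and $\alpha\to\infty$, we have $\underline\pi=y+\alpha/2-O(\alpha e^{-\alpha/2})$ and $\underline\pi/\overline\pi\to1/2$.*
3. *If $p^*>\varphi(q^L)$, as holds for all large $\alpha$, then the supremum of worst-case revenue over public schemes is strictly less than $\underline\pi$.*

For example, let $y=1$ and $\alpha=20$. The best-case revenue is about $16.4$, and one posted price can guarantee about $4.9$. Confidential offers can guarantee about $11.0$.

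Our last result concerns computation. In part 1, arithmetic operations, logarithms and square roots have unit cost.

**Theorem 4.4.** *Suppose demand is logit.*

1. *Under Assumption B, with $\mu$ given, the list prices and parameter $k$ of a serial-number scheme with worst-case revenue at least $(1-\varepsilon)\underline\pi$ can be found in time polynomial in $n$, $\Gamma$ and $1/\varepsilon$.*
2. *Suppose the seller may use only list prices. There is $\varepsilon_0>0$ such that, unless P = NP, no polynomial-time algorithm finds prices whose worst-case revenue is at least $1-\varepsilon_0$ times the optimum of this restricted problem. This holds even for undirected networks with all $y_i=0$.*

The serial-number scheme relies on commitment and on long chains of customer reasoning. The upper bound in Theorem 4.1 shows that no scheme, however elaborate, can guarantee more. We make no claim about networks that violate Assumption B.

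## 5 Proofs and Auxiliary Results

**Proof of Lemma 3.1.** Drop the index $i$. The condition $D(0)\ge1/2$ is immediate in both cases. Let $\lambda(x)=-xP'(x)$, which is the reciprocal of the hazard rate at $P(x)$. The derivative of $r(\sqrt u)$ at $u=x^2$ is $r'(x)/(2x)$. Since $r'=P-\lambda$,
$$\Big(\frac{r'(x)}{x}\Big)'=-\frac{P(x)+x\lambda'(x)}{x^2}.$$
In the hazard-rate case, $P\ge0$ and $\lambda'\ge0$, so concavity follows. In the logit case, put $t=x/(1-x)$. Then
$$P(x)+x\lambda'(x)=y-\log t+t+t^2\ge y+1 .$$
So concavity holds for all $y\ge-1$. Subtracting $x$ from $r(x)$ replaces $y$ by $y-1$, which gives the additional claim. $\square$

**Proof of Lemma 3.2.** The map $T$ is continuous and order preserving. Its iterates from $0$ increase to a fixed point $x$, and they stay below any $x'$ with $T(x')\le x'$. So $x$ is the least equilibrium. It has the lowest revenue because prices are nonnegative.

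By the symmetry of $B$, the derivative of $\Psi$ in a coordinate $x_i(s)\in(0,1)$ is
$$\mu_i\Pr(s_i=s)\Big(P_i(x_i(s))-p_i(s)+\sum_ja_{ij}E[q_j\mid s_i=s]\Big).$$
Let $x'$ maximize $\Psi$ over the box $[0,x]$. Suppose $T(x')_i(s)>x'_i(s)$ for some $i$ and $s$. Since $T(x')\le T(x)=x$, we can raise this coordinate to $T(x')_i(s)$ without leaving the box. Raising it does not reduce any $q_j$, so by (1) the derivative is positive along the way. This contradicts maximality. Thus $T(x')\le x'$, and hence $x'=x$. $\square$

**Proof of Proposition 3.3.** We have
$$G_\theta(z)=\sum_i\mu_i\big[U_i(z_i)-U_i(\theta_iz_i)\big]+\frac12\sum_{i,j}b_{ij}(1-\theta_i\theta_j)z_iz_j, \tag{4}$$
$$U_i(x)-U_i(\theta_ix)=\int_{\theta_i}^1\frac{r_i(tx)}{t}\,dt. \tag{5}$$
By Assumption A, (5) is concave in $x^2$ on $(0,1)$, and by continuity on $[0,1]$. Also, $z_iz_j=\sqrt{u_iu_j}$ is concave in $u$, and its coefficient in (4) is nonnegative. This proves concavity. The feasible set is closed, contains $(0,0)$, and is bounded by the constraint $\theta=0$. $\square$

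**Proof of Theorem 4.1.** Lemma 5.1 below gives $\underline\pi\le\pi^*$.

For the reverse inequality, note that $r_i(1/2)\ge0$ by Assumption A. Lemma 5.3 below, with $z_i=1/2$ and $R_i=\frac14\sum_ja_{ij}$, gives
$$\pi^*\ge\frac18\sum_{i,j}m_ia_{ij}\ge\frac{\beta}{8\Gamma}.$$
Apply Lemma 5.2 below to an optimal solution, with $\eta=0$ and $\delta=k^{-1/2}$. The scheme earns at least
$$(1-k^{-1/2})(1-2/k)(1-24\Gamma/\sqrt k)\,\pi^* .$$
This proves part 2, whose claim is trivial when $24\Gamma>\sqrt k$. Letting $k\to\infty$ proves part 1.

For part 3, take any equilibrium of any scheme. Set $R_i=E[p_ix_i]$ and $z_i=(E[x_i^2])^{1/2}$. By the Cauchy–Schwarz and Jensen inequalities,
$$E[x_iq_j]=E[q_iq_j]\le z_iz_j. \tag{6}$$
By (1) and (2), $p_ix_i\le r_i(x_i)+x_i\sum_ja_{ij}E[q_j\mid s_i]$. Taking expectations and using Assumption A and (6), we obtain
$$R_i\le r_i(z_i)+z_i(Az)_i. \tag{7}$$
Lemma 5.3 now shows that $(R/2,z)$ is feasible in (P0). Hence $\pi^*\ge\overline\pi/2$. $\square$

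**Lemma 5.1.** *Let $x$ be the least equilibrium of a scheme, and set $R_i=E[p_ix_i]$ and $z_i=(E[x_i^2])^{1/2}$. Then $(R,z)$ is feasible in (P0). For logit demand, so is $(R+z-E[x],\,z)$.*

*Proof.* Fix $\theta$, and apply Lemma 3.2 with $x_i'(s)=\theta_ix_i(s)$. The sales under $x'$ are $\theta_iq_i$, so $\Psi(x')\le\Psi(x)$ reads
$$\sum_i\mu_i(1-\theta_i)R_i\le\sum_i\mu_iE\big[U_i(x_i)-U_i(\theta_ix_i)\big]+\frac12\sum_{i,j}b_{ij}(1-\theta_i\theta_j)E[q_iq_j].$$
Apply Jensen's inequality in the variable $x_i^2$ to the first sum, and (6) to the second. By (4), the right side is at most $G_\theta(z)$.

For logit demand, Lemma 3.1 and (5) show that $U_i(x)-U_i(\theta_ix)-(1-\theta_i)x$ is concave in $x^2$. Jensen's inequality then gives the stronger bound
$$E\big[U_i(x_i)-U_i(\theta_ix_i)\big]\le U_i(z_i)-U_i(\theta_iz_i)-(1-\theta_i)(z_i-E[x_i]). \tag{8}$$
Since $z_i\ge E[x_i]$, this proves the second claim. $\square$

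**Lemma 5.2.** *Let $z\in[0,1]^n$, $p\ge0$ and $\eta\ge0$ satisfy*
$$\sum_i\mu_ip_i(z_i-q_i)\le V(z)-V(q)+\eta\qquad\text{for all }0\le q\le z. \tag{9}$$
*For $\delta\in(0,1)$, the serial-number scheme with list prices $(1-\delta)p_i$ earns, in every equilibrium, at least*
$$(1-\delta)\Big(1-\frac2k\Big)\Big(\sum_im_ip_iz_i-\frac{\eta+3\beta/k}{\delta}\Big).$$

*Proof.* Let $L=k^3$. Iterate the truncated map $x\mapsto\min\{z,T(x)\}$ from $0$. The iterates increase to a fixed point $X$ of this map, and $X$ lies below every equilibrium. Write $X(s)\in[0,1]^n$ for its value at message $s$.

Given $s$, the state is uniform on the integers from $\max\{1,s-k+1\}$ to $\min\{L,s\}$. Both endpoints are nondecreasing in $s$, and so are the prices. By induction, every iterate is nonincreasing in $s$, and therefore so is $X$.

For $k\le s\le L$, the expected sales vector given $s$ is
$$Y(s)=\frac1k\sum_{\omega=s-k+1}^{s}Q(\omega),\qquad\text{where }Q(\omega)=\frac1k\sum_{t=\omega}^{\omega+k-1}X(t).$$
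If $X_i(s)<z_i$, the truncation is inactive in this coordinate. In that case (1) gives
$$P_i(t)+(AY(s))_i\le p_i(s)\qquad\text{for all }t\in(0,1)\text{ with }t\ge X_i(s). \tag{10}$$

Let $\mathbf 1$ be the all-ones vector. The function $\mathbf 1^\top BX(s)$ is nonincreasing and lies in $[0,\beta]$. Hence there are $a\in\{k,2k,\dots,k^2\}$ and $b\in\{L-k^2,L-k^2+k,\dots,L-k\}$ with
$$\mathbf 1^\top B\big(X(a)-X(a+k)\big)\le\frac\beta k,\qquad \mathbf 1^\top B\big(X(b)-X(b+k)\big)\le\frac\beta k. \tag{11}$$
Note that $a<b$. We compare $z$ with $X(a)$, and then $X(a)$ with $X(b)$.

*Step 1.* Put $\xi=X(a)$ and $I=\{i:\xi_i<z_i\}$. Message $a$ carries price zero, so for $i\in I$ we have $1>\xi_i\ge D_i(0)\ge1/2$. By (10) and $Y(a)\ge X(a+k)$,
$$\partial_iV(\xi)=\mu_iP_i(\xi_i)+(B\xi)_i\le\big(B(X(a)-X(a+k))\big)_i .$$
The right side is nonnegative. The function $V$ is concave in the squared coordinates, and $0\le(z_i^2-\xi_i^2)/(2\xi_i)\le1$ for $i\in I$. So (11) gives
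$$V(z)-V(X(a))\le\sum_{i\in I}\partial_iV(\xi)\,\frac{z_i^2-\xi_i^2}{2\xi_i}\le\frac\beta k. \tag{12}$$

*Step 2.* Let $\Delta(s)=X(s-1)-X(s)\ge0$ for $a<s\le b$, and let $\Delta(s)=0$ for all other integers $s$. If $\Delta_i(s)>0$, then $X_i(s)<z_i$, so (10) applies. Integrate (10) over $t\in(X_i(s),X_i(s-1))$, multiply by $\mu_i$, and sum over $i$ and $s$. Since $p_i(s)\le(1-\delta)p_i$ and $X(a)\le z$,
$$\sum_i\mu_i\big[U_i(X_i(a))-U_i(X_i(b))\big]+\sum_s\Delta(s)^\top BY(s)\le(1-\delta)\sum_i\mu_ip_i\big(z_i-X_i(b)\big). \tag{13}$$

To estimate the second sum, define $\widehat X(s)=X(\min\{\max\{s,a\},b\})$ for all integers $s$. Define $\widehat Q$ and $\widehat Y$ from $\widehat X$ by the formulas above. For $a<s\le b$, monotonicity gives
$$\widehat Y(s)\le Y(s)+X(b)-X(b+k).$$
By (11) and $\sum_s\Delta(s)\le\mathbf 1$, we therefore have
$$\sum_s\Delta(s)^\top BY(s)\ge\sum_s\Delta(s)^\top B\widehat Y(s)-\frac\beta k.$$

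Let $d(\omega)=\widehat Q(\omega-1)-\widehat Q(\omega)=\frac1k\sum_{s=\omega}^{\omega+k-1}\Delta(s)$. Exchanging the order of summation and then telescoping, we get
$$\begin{aligned}\sum_s\Delta(s)^\top B\widehat Y(s)&=\sum_\omega d(\omega)^\top B\widehat Q(\omega)\\&=\tfrac12X(a)^\top BX(a)-\tfrac12X(b)^\top BX(b)-\tfrac12\sum_\omega d(\omega)^\top Bd(\omega).\end{aligned}$$
The last sum is at most $\beta/k$, because $0\le d(\omega)\le\mathbf 1/k$ and $\sum_\omega d(\omega)\le\mathbf 1$. Substituting into (13) and adding (12) yields
$$V(z)-V(X(b))\le(1-\delta)\sum_i\mu_ip_i\big(z_i-X_i(b)\big)+\frac{3\beta}k. \tag{14}$$

*Step 3.* Combine (14) with (9) at $q=X(b)$. This gives
$$\delta\sum_i\mu_ip_i\big(z_i-X_i(b)\big)\le\eta+\frac{3\beta}k .$$
The same bound holds with $m_i\le\mu_i$ in place of $\mu_i$. The messages $k^2<s\le b$ have total probability $(b-k^2)/L\ge1-2/k$. Their recipients are offered the list price, and in every equilibrium a fraction at least $X_i(s)\ge X_i(b)$ of them buy. The claim follows. $\square$

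**Lemma 5.3.** *If $0\le R_i\le r_i(z_i)+z_i(Az)_i$ for all $i$, then $(R/2,z)$ is feasible in (P0).*

*Proof.* Assumption A and $r_i(0)=0$ imply $r_i(tx)\ge t^2r_i(x)$ for $t\in[0,1]$. So (5) is at least $(1-\theta_i^2)r_i(x)/2$. Also, $1-\theta_i\theta_j\ge\frac12(1-\theta_i^2)+\frac12(1-\theta_j^2)$. By (4) and the symmetry of $B$,
$$G_\theta(z)\ge\frac12\sum_i\mu_i(1-\theta_i^2)\big[r_i(z_i)+z_i(Az)_i\big]\ge\frac12\sum_i\mu_i(1-\theta_i)R_i.\qquad\square$$

**Proof of Theorem 4.2.** Let $(R,z)$ be optimal. Suppose $z_i=1$. Since $P_i(1-)=-\infty$, we have $G_\theta(z)<0$ when $\theta_i$ is slightly below $1$ and the other coordinates equal $1$. This contradicts feasibility.

Suppose $z_i=0$. Replace $(R_i,z_i)$ by $(r_i(1/4),1/4)$. By (4), this raises $G_\theta$ by at least $\mu_i(1-\theta_i)r_i(1/4)$. The new point is feasible, and it is better because $r_i(1/4)>0$. Thus $z\in(0,1)^n$.

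Let $(R',z')$ be another optimum, and let $\bar z_i^2=(z_i^2+z_i'^2)/2$. Average the constraints of the two solutions. Apply (8) and the Cauchy–Schwarz inequality to a random vector that equals $z$ or $z'$ with equal probability. This shows that
$$\Big(\tfrac12(R+R')+\bar z-\tfrac12(z+z'),\ \bar z\Big)$$
is feasible. Its value exceeds $\pi^*$ unless $z=z'$. So the optimal $z$ is unique; call it $z^*$.

Now take a sequence of schemes whose worst-case revenues tend to $\pi^*$, with the pairs $(R,z)$ of Lemma 5.1. By compactness, $z\to z^*$. The second claim of that lemma forces $z_i-E[x_i]\to0$. Hence $x_i\to z_i^*$ in mean square. Conditional expectation is a contraction, so $E[q_j\mid s_i]\to z_j^*$ in mean square too. By (2),
$$p_i(s_i)=P_i(x_i)+\sum_ja_{ij}E[q_j\mid s_i]\ \to\ p_i^*\quad\text{in probability}.$$
Finally, apply this conclusion to the schemes of Theorem 4.1(2), built from any optimum $(R,z^*)$. Their prices tend in probability to $R_i/z_i^*$. So $R_i=p_i^*z_i^*$, and the optimum is unique. $\square$

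**Proof of Theorem 4.3.** Here $V(z)=\int_0^z\varphi(t)\,dt$. Condition (3) says that $p$ is at most the average of $\varphi$ over $[q,z]$ for every $q<z$. Letting $q\uparrow z$ gives $pz\le\widetilde\pi(z)$.

Let $\Phi(q)=V(q)-(y+\alpha/2)q$. Since $\varphi(q)+\varphi(1-q)=2y+\alpha$, the function $\Phi$ is symmetric about $1/2$. It increases on $[1/2,q^X]$ and decreases on $[q^X,1]$. So it is maximized at $q^X$ and at $1-q^X$.

Put $\widehat z=\max\{\widetilde q,q^X\}$. We bound the value of a feasible pair $(p,z)$ in three cases.

- If $z\ge q^X$, unimodality gives $pz\le\widetilde\pi(\widehat z)$.
- If $z\le1/2$, then $pz\le\widetilde\pi(1/2)=(y+\alpha/2)/2<\widetilde\pi(q^X)$.
- If $1/2<z<q^X$, take $q=1-q^X$ in (3). Since $\Phi(z)\le\Phi(q)$, we get $p\le y+\alpha/2$, and so $pz<\widetilde\pi(q^X)$.

Conversely, the pair $(\varphi(\widehat z),\widehat z)$ satisfies (3). For $q\ge q^X$, this holds because $\varphi$ decreases on $[q^X,1)$. For $q<q^X$, we also use
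$$\int_q^{q^X}\big(\varphi(t)-\varphi(\widehat z)\big)dt\ge\Phi(q^X)-\Phi(q)\ge0 .$$
Thus $z^*=\widehat z$ and $p^*=\varphi(\widehat z)$, which proves part 1.

By (7), $\overline\pi=\widetilde\pi(\widetilde q)\sim\alpha$. So $\varphi(\widetilde q)>y+\alpha/2$ for large $\alpha$, and then $\underline\pi=(y+\alpha/2)q^X$. The equation $\log(q^X/(1-q^X))=\alpha(q^X-1/2)$ and the bound $q^X>q^H\ge1-2/\alpha$ give $1-q^X\le e^{2-\alpha/2}$. This proves part 2. It also shows that $p^*=\varphi(1/2)>\varphi(q^L)$ for large $\alpha$.

For part 3, suppose that the worst-case revenues of a sequence of public schemes tend to $\underline\pi$. Let $x'(s)=\sigma(y-p(s)+\alpha q^L)$. By Theorem 4.2,
$$E[x']\to\sigma(y-p^*+\alpha q^L)<q^L .$$
Eventually $T(x')\le x'$. The least equilibrium then has sales at most $q^L<1/2$. This contradicts $E[x]\to z^*>1/2$. $\square$

**Proof of Theorem 4.4, part 1.** Let $c_i=1+y_i+\sum_ja_{ij}$ and $M=\sum_im_ic_i$. Lemma 5.3 with $z_i=1/4$ gives $\pi^*\ge M/32$. Also, $\beta\le\Gamma M$.

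We have $U_i(x)=y_ix+H(x)$, where $H(x)=-x\log x-(1-x)\log(1-x)$. The constraint with $\theta_i=0$ and all other coordinates equal to $1$ shows that $R_i\le c_i$ at feasible points. Let $1/h\ge4$ be an integer. If $|x-x'|\le h$, then $|H(x)-H(x')|\le H(h)\le2\sqrt h$. So moving each coordinate by at most $h$ changes $V$ by at most $2\Gamma M\sqrt h$.

Define the constraint violation
$$\eta(R,z)=\max_{\theta\in[0,1]^n}\Big\{\sum_i\mu_i(1-\theta_i)R_i-G_\theta(z)\Big\}.$$
Let $\eta_h$ be the same maximum over the grid $\{0,h,\dots,1\}^n$. On the box $0\le R_i\le c_i$, $h\le z_i\le1-h$, we have
$$0\le\eta_h\le\eta\le\eta_h+3\Gamma M\sqrt h .$$
On this box we maximize
$$J=\sum_im_iR_i-\eta_h(R,z)/\delta ,$$
which is concave in the variables $(R_i/c_i,\,z_i^2)$. Moving $z^*$ into the box creates a violation of at most $4\Gamma M\sqrt h$. Hence $\max J\ge\pi^*-4\Gamma M\sqrt h/\delta$.

A supergradient of $J$ is obtained by differentiating at a maximizing grid point $\theta$. Its norm is $O(\Gamma M\log(1/h)/(h\delta))$. To find such a grid point, write $\theta_i=h\sum_{l=1}^{1/h}\xi_{il}$ with binary variables $\xi_{i1}\ge\xi_{i2}\ge\cdots$. Terms that involve a single $\theta_i$ become linear in $\xi$. The remaining terms are products $\xi_{il}\xi_{jl'}$ with nonnegative coefficients. Maximizing such a function under precedence constraints is a minimum cut problem of polynomial size; see [12].

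The projected supergradient method therefore finds a point with $J\ge\max J-\varepsilon M/256$ in a number of steps polynomial in $n$, $\Gamma$, $1/h$, $1/\delta$ and $1/\varepsilon$. Apply Lemma 5.2 to this point with $p_i=R_i/z_i$. The scheme earns at least
$$(1-\delta)\Big(1-\frac2k\Big)\Big(\pi^*-\frac{\varepsilon M}{256}-\frac{7\Gamma M\sqrt h}{\delta}-\frac{3\Gamma M}{k\delta}\Big).$$
Take $\delta=\varepsilon/8$, and take $\sqrt h$ and $1/k$ to be sufficiently small constant multiples of $\varepsilon^2/\Gamma$. Since $M\le32\pi^*$, the bound is at least $(1-\varepsilon)\pi^*$. $\square$

**Proof of Theorem 4.4, part 2.** We reduce from the maximum acyclic subgraph problem. Given a directed multigraph with arc set $\mathcal E$, this problem asks for a vertex ordering with the largest number $F^*$ of forward arcs. It is NP-hard to approximate within some constant factor below $1$ [2, 17]. We may assume there are no loops or isolated vertices, so $F^*\ge|\mathcal E|/2$.

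Fix a small rational constant $\kappa>0$, and let $\tau=\kappa\log(1/\kappa)$. Create the following segments, all with $y_i=0$.

- Each arc $e=(u,v)$ is a segment of mass $1$, with $a_{eu}=2$ and $a_{ev}=1$.
- Each vertex $v$ is a segment of mass $\kappa$, with $a_{ve}=a_{ev}/\kappa$ for each incident arc $e$.

All other entries of $A$ are zero. The network is undirected. Define
$$h_1(p)=\sigma(-p)+2\sigma(1-p)+p\,\sigma(3-p),\qquad h_2(p)=2\sigma(-p)+\sigma(2-p)+p\,\sigma(3-p),$$
and let $f_j=\max_{p\ge0}h_j(p)$. On $[0,1]$ we have $h_1'\ge-\frac34+\sigma(2)-\sigma'(2)>0$, so $h_1$ is maximized at some $p>1$. For $p>1$,
$$h_2(p)-h_1(p)=\sigma(2-p)-2\sigma(1-p)+\sigma(-p)>0,$$
because $\sigma'$ is even and decreases on $[0,\infty)$. Hence $f_2>f_1$.

For arc prices $p_e$, a vertex $v$ of degree $d_v$, and a vertex set $S$, let
$$C_v(S)=\sum_{e\ni v}a_{ev}\,\sigma\big(a_{eu}1_{\{u\in S\}}-p_e\big),$$
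where $u$ denotes the other end of $e$. If $S_v$ is the set of predecessors of $v$ in an ordering, then
$$\sum_vC_v(S_v)+\sum_ep_e\,\sigma(3-p_e)=\sum_{e\text{ forward}}h_2(p_e)+\sum_{e\text{ backward}}h_1(p_e). \tag{15}$$

*From orderings to prices.* Given an ordering with $F$ forward arcs, let each $p_e$ maximize its term on the right of (15). Set
$$\kappa p_v=C_v(S_v)-2\kappa d_v-\tau ,$$
which is positive for small $\kappa$. We claim that every equilibrium has $x_v\ge1-\kappa$ for all $v$. Suppose this holds for the predecessors of $v$. Since $\sigma'\le1/4$, we get $\sum_ea_{ev}x_e\ge C_v(S_v)-2\kappa d_v$. Hence $x_v\ge\sigma(\tau/\kappa)\ge1-\kappa$, which proves the claim by induction.

It follows that $x_e\ge\sigma(3-p_e)-\kappa$ for every arc. By (15), the worst-case revenue is at least
$$f_1|\mathcal E|+(f_2-f_1)F-O(\tau|\mathcal E|).$$

*From prices to orderings.* Given any list prices, start with $S=\emptyset$. Repeatedly append to $S$ a vertex $v\notin S$ with
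$$\kappa p_v\le C_v(S)+2\kappa d_v+\tau .$$
When no such vertex remains, keep $S$ fixed and place the other vertices last in any order.

Set $x'_v=1$ for $v\in S$, $x'_v=\kappa$ for $v\notin S$, and $x'_e=\sigma(\sum_va_{ev}x'_v-p_e)$. For $v\notin S$,
$$\sum_ea_{ev}x'_e\le C_v(S)+2\kappa d_v<\kappa p_v-\tau ,$$
so $T(x')_v\le\sigma(-\tau/\kappa)\le\kappa$. Thus $T(x')\le x'$, and the least equilibrium has $x_v\le\kappa$ for all $v\notin S$.

By (2), $\kappa p_v\le2d_v+\kappa\log(1/x_v)$. So a vertex outside $S$ yields revenue $\kappa p_vx_v\le2\kappa d_v+\kappa$. A vertex in $S$ yields at most $C_v(S_v)+2\kappa d_v+\tau$. An arc yields at most $p_e\sigma(3-p_e)$. If the constructed ordering has $F$ forward arcs, (15) bounds the worst-case revenue by
$$f_1|\mathcal E|+(f_2-f_1)F+O(\tau|\mathcal E|).$$
The ordering is found in polynomial time. Making the comparisons only to accuracy $\kappa$ changes just the implied constant.

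Together, the two bounds convert $(1-\varepsilon_0)$-optimal list prices into an ordering with $F\ge(1-O(\varepsilon_0+\tau))F^*$. For small enough constants $\kappa$ and $\varepsilon_0$, this cannot be done in polynomial time unless P = NP. $\square$

## References

[1] M. Aoyagi. Monopoly sale of a network good. GCOE Discussion Paper 158, Osaka University, 2010.

[2] P. Austrin, R. Manokaran, and C. Wenner. On the NP-hardness of approximating ordering-constraint satisfaction problems. *Theory of Computing*, 11:257–283, 2015.

[3] O. Candogan, K. Bimpikis, and A. Ozdaglar. Optimal pricing in networks with externalities. *Operations Research*, 60(4):883–905, 2012.

[4] H. Carlsson and E. van Damme. Global games and equilibrium selection. *Econometrica*, 61(5):989–1018, 1993.

[5] W. Chen, P. Lu, X. Sun, B. Tang, Y. Wang, and Z. A. Zhu. Optimal pricing in social networks with incomplete information. In *Proceedings of WINE*, 2011. arXiv:1007.1501.

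[6] C. Du, W. L. Cooper, and Z. Wang. Optimal pricing for a multinomial logit choice model with network effects. *Operations Research*, 64(2):441–455, 2016.

[7] C. Du, W. L. Cooper, and Z. Wang. Optimal worst-case pricing for a logit demand model with network effects. *Operations Research Letters*, 46(3):345–351, 2018.

[8] D. M. Frankel, S. Morris, and A. Pauzner. Equilibrium selection in global games with strategic complementarities. *Journal of Economic Theory*, 108(1):1–44, 2003.

[9] M. Halac, E. Lipnowski, and D. Rappoport. Rank uncertainty in organizations. *American Economic Review*, 111(3):757–786, 2021.

[10] M. Halac, E. Lipnowski, and D. Rappoport. Pricing for coordination. Working paper, 2024.

[11] J. Hartline, V. Mirrokni, and M. Sundararajan. Optimal marketing strategies over social networks. In *Proceedings of WWW*, 2008.

[12] H. Ishikawa. Exact optimization for Markov random fields with convex priors. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 25(10):1333–1336, 2003.

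[13] S. Kim and M. Kojima. Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations. *Computational Optimization and Applications*, 26(2):143–154, 2003.

[14] S. Morris, D. Oyama, and S. Takahashi. On the joint design of information and transfers. Working paper, 2022.

[15] S. Morris, D. Oyama, and S. Takahashi. Implementation via information design in binary-action supermodular games. *Econometrica*, 92(3):775–813, 2024.

[16] F. Nosrat, W. L. Cooper, and Z. Wang. Pricing for a product with network effects and mixed logit demand. *Naval Research Logistics*, 68(2):159–182, 2021.

[17] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43(3):425–440, 1991.

[18] P. Sääskilahti. Buying decision coordination and monopoly pricing of network goods. MPRA Paper 5106, 2006.

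[19] I. Segal. Coordination and discrimination in contracting with externalities: Divide and conquer? *Journal of Economic Theory*, 113(2):147–181, 2003.

[20] E. G. Weyl. A price theory of multi-sided platforms. *American Economic Review*, 100(4):1642–1672, 2010.

[21] E. Winter. Incentives and discrimination. *American Economic Review*, 94(3):764–773, 2004.

[22] A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister. A simple proof of Maxwell saturation for coupled scalar recursions. *IEEE Transactions on Information Theory*, 60(11):6943–6965, 2014.
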